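\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\ed}{ed}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Aut}{Aut}
\newcommand{\E}{\mathbb{E}}

\title{\textbf{Neighborhoods of logarithmic radius determine every graph\\ up to a small fraction of its edges}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-hop graph neural network represents each node by encoding the subgraph within $k$ hops of it.
Such networks need a radius linear in the number $n$ of nodes to identify even connectivity exactly.
We show that a logarithmic radius suffices for every graph property once a small error is allowed, provided that the encoder separates non-isomorphic neighborhoods.
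Specifically, the multiset of isomorphism types of the $k$-hop neighborhoods determines an arbitrary graph up to an $\varepsilon$ fraction of its edges for $k=O(\varepsilon^{-1}\log^4(2/\varepsilon)\log(2n/\varepsilon))$.
No bound on the degrees is assumed.
The result is stable: up to the same error, the edit distance between two graphs is at most half the $\ell_1$ distance between their degree-weighted neighborhood histograms.
Conversely, networks of any depth need $k=\Omega(\varepsilon^{-1}\log(\varepsilon n))$, already for bipartiteness.
For graphs that exclude a fixed minor, a radius polynomial in $1/\varepsilon$ suffices, whatever their size and degrees.
\end{abstract}

\section{Introduction}

Many methods for learning on graphs describe a graph through the surroundings of its nodes.
A graph neural network (GNN) computes a feature vector from the neighborhood of each node, and then passes the multiset of these vectors to a readout function.
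This last step discards the information about how the neighborhoods fit together.
It is therefore natural to ask which properties of the graph survive it.

Kriege \textit{et al.}~\cite{kriege} posed this question for graph kernels, using the language of property testing~\cite{goldreich}.
They considered two goals.
A representation \emph{identifies} a property if it separates the graphs that have it from all other graphs.
It \emph{distinguishes} the property if it separates them, with a margin, from the graphs that are far from having it.
For graphs of bounded degree, they showed that a histogram of neighborhoods distinguishes connectivity, planarity and triangle-freeness.
Nikolentzos, Dasoulas and Vazirgiannis~\cite{khop} carried the question over to GNNs.
They introduced $k$-hop GNNs, and showed that these identify triangle-freeness, and also connectivity and bipartiteness if $k$ is large enough for the input.
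In the worst case, that radius is linear in the size of the graph.

Results that cover all properties at once have needed assumptions on the graphs.
Newman and Sohler~\cite{ns} proved that neighborhoods of constant radius approximately determine every hyperfinite graph of bounded degree; see also Elek~\cite{elek}.
A hyperfinite graph falls into pieces of constant size after a small fraction of its edges is removed.
Chen, Zhang and Wang~\cite{chen} proved universality results for $k$-hop subgraph GNNs on graphs without cycles longer than $2k+1$.
The work on shotgun assembly, initiated by Mossel and Ross~\cite{mr}, reconstructs random graphs from their neighborhoods.
To our knowledge, no such result was available for arbitrary graphs.

\textbf{Present Work.}
We determine how many hops are needed to distinguish all properties of all graphs.
For any fixed small error, the answer is $\Theta(\log n)$.
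The positive results concern networks whose encoder separates non-isomorphic neighborhoods.
They do not hold for the particular aggregation scheme of~\cite{khop}, as we explain in Section~\ref{sec:power}.
The negative result holds for every encoder.
Our contributions are the following:
\begin{itemize}
\item One layer of radius $O(\varepsilon^{-1}\log^4(2/\varepsilon)\log(2n/\varepsilon))$ determines every graph up to an $\varepsilon$ fraction of its edges.
It distinguishes every property with a margin independent of $n$.
\item With $2n$ layers, the factor $\log^4(2/\varepsilon)$ drops to $\log(2/\varepsilon)$.
No number of layers brings the radius below $\Omega(\varepsilon^{-1}\log(\varepsilon n))$.
\item For graphs that exclude a fixed minor, one layer of radius polynomial in $1/\varepsilon$ suffices.
This removes the degree bound from the structural theorem of Newman and Sohler for these graphs.
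\end{itemize}

Section~\ref{sec:prelim} fixes the notation and the class of networks.
Section~\ref{sec:limit} proves the lower bound.
Section~\ref{sec:main} states the positive results and describes the procedure behind them, and Section~\ref{sec:concl} concludes.
The procedure is analyzed in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Graphs are finite, simple and undirected, and logarithms without a base are natural.
We write $m_G$ for the number of edges of $G$ and $d(u,v)$ for the distance between two nodes.
The volume of a set of nodes $A$ is $\vol(A)=\sum_{x\in A}\deg(x)$.
As in~\cite{khop}, $G_v^r$ is the subgraph induced by the nodes at distance at most $r$ from $v$.
The \emph{$r$-type} of $v$ is the isomorphism class of the rooted graph $(G_v^r,v)$.
For $r\ge1$, an $r$-type $\sigma$ determines the degree $\deg(\sigma)$ of its root.

Let $G$ and $H$ be graphs on $n$ nodes.
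Their \emph{edit distance} $\ed(G,H)$ is the least number of edge insertions and deletions that make $G$ isomorphic to $H$.
For $A\subseteq V(G)$, $B\subseteq V(H)$ and $r\ge1$, we define the \emph{imbalance}
\[
\Delta_r(A,B)=\sum_\sigma \deg(\sigma)\,\bigl|\,|A_\sigma|-|B_\sigma|\,\bigr| ,
\]
where $A_\sigma$ and $B_\sigma$ are the sets of nodes of $A$ and $B$ that have $r$-type $\sigma$.
Types are always computed in the whole graphs $G$ and $H$.
By the triangle inequality, $\Delta_r(A,B)$ is non-decreasing in $r$.
We abbreviate $\Delta_r(V(G),V(H))$ to $\Delta_r(G,H)$.

\subsection{$k$-hop Networks}

A \emph{$k$-hop network} starts with the same feature $h_v^{(0)}$ at every node.
Its $i$-th layer computes
\[
h_v^{(i)}=\text{ENCODE}^{(i)}\bigl(G_v^k,\,v,\,h^{(i-1)}\bigr),
\]
where the encoder is any function of the isomorphism class of the rooted neighborhood, with its nodes annotated by their current features.
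A READOUT function maps the multiset of final features to a representation $h_G$.
Standard GNNs and the model of~\cite{khop} are of this form.
We call a network \emph{complete} if its encoders and its readout are injective.

A graph property $\mathcal P$ is a set of graphs closed under isomorphism.

\begin{definition}
A graph $H$ with at least one edge is \emph{$\varepsilon$-far} from $\mathcal P$ if $\ed(G,H)\ge\varepsilon m_H$ for every $G\in\mathcal P$ with the same number of nodes.
\end{definition}

\section{Limitations of a Small Radius}\label{sec:limit}

Exact identification requires a linear radius.
If $\ell>2k+1$ is odd, a $k$-hop network gives the same feature to all nodes of a cycle of length $2\ell$ and of two cycles of length $\ell$.
Only the first of these graphs is connected, and only the first is bipartite.
However, four edits turn one into the other.
The standard covering argument below gives graphs that are far apart.

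\begin{theorem}\label{thm:lower}
Let $0<\varepsilon\le1/8$.
For infinitely many $n$, there are graphs $G$ and $H$ on $n$ nodes, of maximum degree $6$, such that $G$ is bipartite, $H$ is $\varepsilon$-far from bipartite, and $h_G=h_H$ for every $k$-hop network of any depth with
\[
2k+1<\frac{\log_5(\varepsilon n)}{36\,\varepsilon}.
\]
\end{theorem}

\begin{proof}
By Lubotzky, Phillips and Sarnak~\cite{lps}, for infinitely many $n_0$ there is a $6$-regular graph $X$ on $n_0$ nodes with girth at least $\frac23\log_5 n_0$ and least adjacency eigenvalue at least $-2\sqrt5$.
By the eigenvalue bound, every $2$-coloring of $X$ has at least $(3-\sqrt5)n_0/2>3n_0/8$ monochromatic edges.

Let $L$ be the largest odd integer not exceeding $1/(8\varepsilon)$, so that $L\ge1/(24\varepsilon)$.
Obtain $Y$ from $X$ by replacing each edge with a path of $L$ edges.
A path of odd length whose ends have the same color contains a monochromatic edge.
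Hence at least $3n_0/8$ of the $3n_0L$ edges of $Y$ must be deleted to make it bipartite.
Let $H$ consist of two copies of $Y$, and let $G$ be the bipartite double cover of $Y$.
Then $H$ is $\varepsilon$-far from bipartite.
Both graphs have $n\le6n_0L\le n_0/\varepsilon$ nodes.

The girth of $Y$ is at least $\frac{2L}3\log_5n_0>2k+1$.
Therefore the covering maps $G\to Y$ and $H\to Y$ restrict to isomorphisms on all $k$-hop neighborhoods.
By induction on the layers, each node of $G$ or $H$ has the same feature as its image in $Y$.
Both maps are two-to-one, so the readout receives the same multiset.
\end{proof}

\section{Networks of Logarithmic Radius}\label{sec:main}

\subsection{Architecture}

We use one layer, followed by a sum.
Let $e_\sigma$ be the one-hot vector of a $k$-type $\sigma$, let $\sigma(v)$ be the $k$-type of $v$, and put
\begin{equation}\label{eq:hist}
h_G=\sum_{v\in V(G)}\deg(v)\,e_{\sigma(v)} .
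\end{equation}
This is the neighborhood histogram of~\cite{kriege,ns}, weighted by degrees.
It satisfies $\|h_G\|_1=2m_G$ and $\|h_G-h_H\|_1=\Delta_k(G,H)$.

\subsection{Expressive Power}\label{sec:power}

The next theorem is our main result.
Its hypotheses concern only one of the two graphs.

\begin{theorem}\label{thm:main}
There are constants $C$ and $C_t$ $(t\in\mathbb N)$ for which the following holds.
Let $0<\varepsilon\le1$, and let $G$ and $H$ be graphs on $n$ nodes.
Suppose that either
\begin{enumerate}
\item every $G_v^k$ has at most $N$ nodes (for example, $N=n$) and $k\ge C\varepsilon^{-1}\log^4(2/\varepsilon)\log(2N/\varepsilon)$, or
\item $G$ has no $K_t$ minor and $k\ge(2/\varepsilon)^{C_t}$.
\end{enumerate}
Then
\[
\ed(G,H)\le\tfrac12\,\Delta_k(G,H)+\varepsilon\,(m_G+m_H).
\]
\end{theorem}

The factor $\frac12$ is optimal, as one sees by taking $H$ without edges.
The first case also gives a radius independent of $n$ for every class of graphs whose neighborhoods grow subexponentially with the radius.
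Additional layers improve the dependence on $\varepsilon$.

\begin{theorem}\label{thm:deep}
There is a constant $C$ for which the following holds.
Let $0<\varepsilon\le1$, and let $G$ and $H$ be graphs on $n$ nodes.
Suppose that every $G_v^k$ has at most $N$ nodes and that $k\ge C\varepsilon^{-1}\log(2/\varepsilon)\log(2N/\varepsilon)$.
If a complete $k$-hop network with $2n$ layers gives $G$ and $H$ the same representation, then $\ed(G,H)\le\varepsilon(m_G+m_H)$.
\end{theorem}

Both theorems are proved in the Appendix.
For $\varepsilon\ge n^{-1/2}$ and $N=n$, they match Theorem~\ref{thm:lower} up to factors of order $\log^4(2/\varepsilon)$ and $\log(2/\varepsilon)$, respectively.
We next draw the consequences for properties and parameters of graphs.

\begin{corollary}
Let $0<\varepsilon\le1$.
There is a radius $k=O(\varepsilon^{-1}\log^4(2/\varepsilon)\log(2n/\varepsilon))$ at which the representation~\eqref{eq:hist} has the following two properties on graphs with $n$ nodes.
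\begin{enumerate}
\item For every property $\mathcal P$, if $G\in\mathcal P$ and $H$ is $\varepsilon$-far from $\mathcal P$, then $\|h_G-h_H\|_1\ge\varepsilon(m_G+m_H)/3$.
\item Let $p$ be any graph parameter that changes by at most $1$ when an edge is added.
Then there is a function $g$, $1$-Lipschitz in the $\ell_1$ norm, with $|g(h_G)-p(G)|\le\varepsilon m_G$ for all $G$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\varepsilon/6$ and $N=n$.
Write $M=m_G+m_H$ and $\Delta=\Delta_k(G,H)$.
In the first part, $M\le2m_H+\ed(G,H)\le3\ed(G,H)/\varepsilon$.
Hence $\Delta/2\ge\varepsilon M/3-\varepsilon M/6$.

For the second part, put $g(h)=\min_H\bigl(p(H)+\|h-h_H\|_1\bigr)$, where $H$ ranges over the graphs on $n$ nodes.
This function is $1$-Lipschitz, and $g(h_G)\le p(G)$.
For every $H$ we have $M\le2m_G+\Delta/2$, and so
\[
p(G)\le p(H)+\Delta/2+\varepsilon M/6\le p(H)+\Delta+\varepsilon m_G .
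\]
Thus $p(G)\le g(h_G)+\varepsilon m_G$.
\end{proof}

The first part yields a single kernel that separates every property from the graphs $\varepsilon$-far from it, by an angle independent of $n$.
Indeed, the histogram intersection kernel $\kappa(G,H)=\sum_\sigma\min(h_G(\sigma),h_H(\sigma))$ equals $M-\Delta/2\le(1-\varepsilon/6)M$.
It is also at most $2\min(m_G,m_H)$.
Multiplying the two bounds gives $\kappa(G,H)^2\le(1-\varepsilon/6)\,\kappa(G,G)\,\kappa(H,H)$.

Some assumption on the encoder is necessary.
The $4\times4$ rook's graph and the Shrikhande graph are strongly regular with the same parameters.
The ring-by-ring aggregation of~\cite{khop} therefore gives all their nodes the same feature, at any radius.
Yet the Shrikhande graph has no $K_4$, whereas the $48$ edges of the rook's graph split into eight copies of $K_4$.
So disjoint copies of the rook's graph are $\frac16$-far from $K_4$-free.

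\subsection{The Matching Procedure}\label{sec:proc}

It is well known that deleting an $\varepsilon$ fraction of the edges cuts any graph into pieces of radius $O(\varepsilon^{-1}\log n)$, and that a local random rule finds such a cut~\cite{mpx}.
If two graphs have the same neighborhoods, each shape of piece then occurs equally often in both, in expectation.
In~\cite{ns} the pieces have constant size, so these counts are concentrated and the pieces can be paired.
In general the pieces are large, and a shape that occurs in one graph may be very unlikely to occur in the other.
We therefore cut both graphs at the same time.

\begin{definition}
A \emph{$\rho$-local partition of unity}, where $\rho\ge1$, assigns to each node $x$ of each graph $G$ weights $\varphi_v(x)\ge0$ with $\sum_v\varphi_v(x)=1$.
The weight is zero if $d(v,x)>\rho$, and otherwise depends only on the isomorphism class of $(G_x^\rho,x,v)$.

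Given $\beta>0$, a triple $(v,x,x')$ with $xx'\in E(G)$ is \emph{rough} if $\varphi_v(x')<(1-\beta)\varphi_v(x)$.
We write $r_\beta(G)$ for the sum of $\varphi_v(x)$ over all rough triples of $G$.
\end{definition}

Fix such a partition of unity.
The procedure maintains sets $A\subseteq V(G)$ and $B\subseteq V(H)$ of \emph{free} nodes.
Initially all nodes are free.
It consists of rounds, each with a radius $R\ge2\rho$ and a duration $T$.

A \emph{chart} is an isomorphism $\psi:G_v^R\to H_w^R$ with $\psi(v)=w$.
Let $\sigma$ be the $R$-type of $v$.
Let $n_\sigma$ be the number of nodes of type $\sigma$ in $G$ or the number in $H$, whichever is larger.
During the round, each chart rings at the times of an independent Poisson process of rate $1/(n_\sigma|\Aut\sigma|)$.
When $\psi$ rings, we do the following:
\begin{enumerate}
\item Draw $s$ uniformly from $(0,1)$, and let $P=\{x\in V(G):\varphi_v(x)>s\}$.
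\item Let $S=\{x\in P: x\in A\text{ and }\psi(x)\in B\}$.
\item Match every $x\in S$ to $\psi(x)$. Remove $S$ from $A$ and $\psi(S)$ from $B$.
\end{enumerate}
We call $S$ and $\psi(S)$ \emph{pieces}.
They induce isomorphic subgraphs.
Random thresholds as in Step~1 are familiar from the rounding scheme of Kleinberg and Tardos~\cite{kt}.

The analysis rests on two observations.
First, a round can stall when the free nodes of the two graphs no longer have the same types.
Their types at a smaller radius remain balanced, however, and each round with a reduced radius roughly halves the free volume that can still be matched.
Second, a piece may be cut short in $G$ by an earlier piece of $H$.
This moves boundary edges from one graph to the other without increasing their total number, so the boundary does not grow exponentially with the number of rounds.

\subsection{Computational Complexity}

The matching procedure is used only in the proofs.
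Computing~\eqref{eq:hist} requires one canonical form for each neighborhood.
This takes polynomial time for graphs of bounded degree~\cite{bl}, and quasi-polynomial time in general~\cite{babai}.
In an expander, a neighborhood of the required radius can be the whole graph.
For fixed $\varepsilon$, on classes of subexponential growth and on bounded-degree classes that exclude a minor, the neighborhoods have constant size and the time is linear.

\section{Conclusion}\label{sec:concl}

With an encoder that separates non-isomorphic neighborhoods, $\Theta(\log n)$ hops are necessary and sufficient to determine every graph up to a fixed small fraction of its edges.
One layer attains this order, and depth cannot improve it.
This supports the recommendation in~\cite{khop} to enlarge the radius rather than add layers.
We leave open whether the remaining factors of $\log(2/\varepsilon)$ are necessary.

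\section*{Appendix}

Throughout, $M=m_G+m_H$.

\subsection*{Two Partitions of Unity}

The first construction uses exponential weights, in the spirit of~\cite{mpx}.

\begin{lemma}\label{lem:exp}
Let $0<\beta\le1$, $0<\eta\le\beta/2$ and $\rho=\lceil3\beta^{-1}\log(2N/\eta)\rceil$.
There is a $\rho$-local partition of unity such that $r_\beta(G)\le\eta m_G$ whenever every $G_x^\rho$ has at most $N$ nodes.
\end{lemma}

\begin{proof}
Put $\gamma=\beta/3$.
For $d(v,x)\le\rho$ let $\varphi_v(x)=e^{-\gamma d(v,x)}/Z(x)$, where $Z(x)\ge1$ is the normalizing sum.
Note that $Ne^{-\gamma\rho}\le\eta/2\le\gamma$.

Let $xx'$ be an edge.
A node that contributes to $Z(x')$ but not to $Z(x)$ is at distance exactly $\rho$ from $x'$.
Hence
\[
Z(x')\le e^\gamma Z(x)+Ne^{-\gamma\rho}\le e^{2\gamma}Z(x).
\]
If $d(v,x)<\rho$, it follows that $\varphi_v(x')\ge e^{-3\gamma}\varphi_v(x)\ge(1-\beta)\varphi_v(x)$.
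So every rough triple has $d(v,x)=\rho$, and $r_\beta(G)\le2m_G\cdot Ne^{-\gamma\rho}\le\eta m_G$.
\end{proof}

The second construction is a randomized form of the star contraction of Czygrinow, Ha\'n\'ckowiak and Wawrzyniak~\cite{chw}.
It uses Mader's theorem~\cite{mader}: for each $t$ there is $c\ge1$ such that every graph without a $K_t$ minor has a node of degree at most $c$.

\begin{lemma}\label{lem:minor}
Let $0<\beta,\eta\le1$, $q=\lceil4c\log(2/(\beta\eta))\rceil$ and $\rho=3^q$.
There is a $\rho$-local partition of unity such that $r_\beta(G)\le\eta m_G$ whenever $G$ has no $K_t$ minor.
\end{lemma}

\begin{proof}
Give each node an independent uniform priority in $(0,1)$ and $q$ independent fair coins.
We maintain a partition into connected clusters, each with a leader, starting from singletons.
There are $q$ phases.
In a phase, each cluster that has a neighboring cluster selects the one to which it has the most edges, breaking ties by the priorities of the leaders.
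If the coin of its own leader shows tails and that of the selected cluster shows heads, it joins the selected cluster and adopts its leader.
Let $\varphi_v(x)$ be the probability that $v$ is the final leader of $x$.

After $i$ phases, the clusters have diameter at most $3^i-1$.
So the next leader of $x$ is the current leader of a node within distance $3^i$.
It is determined by the subgraph on those nodes, their leaders, and the random data of these leaders.
As $\sum_{i<q}3^i\le\rho$, the rule is $\rho$-local on every graph.

Now suppose that $G$ has no $K_t$ minor, and let $W$ be the number of edges between clusters before a phase.
The graph of clusters is a minor of $G$, so it has an orientation with out-degrees at most $c$.
Consequently, the numbers of edges from the clusters to their selections sum to at least $W/c$.
Each cluster joins its selection with probability $1/4$, and two clusters never join each other.
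So a phase multiplies $\E W$ by at most $1-1/(4c)$, and at the end $\E W\le\beta\eta m_G/2$.

For an edge $xx'$, the sum $\sum_v(\varphi_v(x)-\varphi_v(x'))_+$ is at most the probability that $x$ and $x'$ have different leaders.
A rough triple satisfies $\varphi_v(x)\le(\varphi_v(x)-\varphi_v(x'))/\beta$.
Thus $r_\beta(G)\le2\,\E W/\beta\le\eta m_G$.
\end{proof}

\subsection*{Analysis of a Round}

Fix a round of radius $R\ge2\rho$ and duration $T\ge1$.
If $d(v,x)\le\rho$, then $G_v^R$ contains $G_x^{R-\rho}$.
So for every chart $\psi$ at $v$, the nodes $x$ and $\psi(x)$ have the same $(R-\rho)$-type, and $\varphi_{\psi(v)}(\psi(x))=\varphi_v(x)$.
In particular, matched nodes have equal degrees.
The total volume ever matched in $G$ is therefore at most $\min(2m_G,2m_H)\le M$.

The \emph{type} $\tau(v,x)$ of a pair with $d(v,x)\le\rho$ is the isomorphism class of $(G_v^R,v,x)$, and likewise in $H$.
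A pair type $\tau$ determines $\varphi(\tau)=\varphi_v(x)$ and $\deg(\tau)=\deg(x)$.
Let $n_\tau$ be the number of pairs of type $\tau$ in $G$ or the number in $H$, whichever is larger.
For the types that occur, define
\[
\mu(\tau)=n_\tau\,\varphi(\tau)\deg(\tau),\qquad
f_A(\tau)=\frac{|\{(v,x)\text{ of type }\tau\text{ in }G: x\in A\}|}{n_\tau},
\]
and define $f_B$ in the same way in $H$.
Since $\sum_v\varphi_v(x)=1$,
\begin{equation}\label{eq:mass}
\sum_\tau\mu f_A=\vol(A),\qquad\sum_\tau\mu f_B=\vol(B),\qquad\sum_\tau\mu\le2M .
\end{equation}

Take a pair of type $\tau$ in $G$ and one in $H$, and let $\sigma$ be the $R$-type of their first nodes.
Exactly $|\Aut\tau|$ charts map the one pair to the other, and $n_\tau=n_\sigma|\Aut\sigma|/|\Aut\tau|$.
Together, these charts ring at rate $1/n_\tau$.
Hence a free node $x$ of $G$ is matched at rate
\begin{equation}\label{eq:rate}
D(x)=\sum_v\varphi_v(x)\,f_B(\tau(v,x))\le1 .
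\end{equation}
The same formula holds for the nodes of $H$, with $f_A$ in place of $f_B$.
The volume of $A$ decreases at expected rate
\[
\lambda=\sum_{x\in A}\deg(x)D(x)=\sum_\tau\mu f_Af_B .
\]
Both $D(x)$ and $\lambda$ are non-increasing during the round.
A subscript $t$ denotes the value at time $t$ after the start of the round.

\begin{lemma}\label{lem:halve}
Let $U=\vol(A)+\vol(B)$. Given the free sets $A_0,B_0$ at the start of the round,
\[
\E U_T\le\tfrac12U_0+\tfrac12\Delta_{R+\rho}(A_0,B_0)+M\sqrt{2/T}.
\]
Moreover, $\Delta_{R-\rho}(A_T,B_T)\le\Delta_{R+\rho}(A_0,B_0)$ always holds.
\end{lemma}

\begin{proof}
Let $a(x,\tau)$ be the sum of $\varphi_v(x)$ over the nodes $v$ with $\tau(v,x)=\tau$.
It depends only on the $(R+\rho)$-type of $x$, and $\sum_\tau a(x,\tau)=1$.
We have $\mu(\tau)f_A(\tau)=\sum_{x\in A}\deg(x)a(x,\tau)$, and likewise for $B$.
Grouping the nodes by their $(R+\rho)$-types gives
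\[
\sum_\tau\mu\,|f_{A_0}-f_{B_0}|\le\Delta_{R+\rho}(A_0,B_0).
\]
The free sets only shrink, and the minimum of two nonnegative numbers is at most their geometric mean.
So for each $\tau$,
\[
f_{A_T}+f_{B_T}\le\max(f_{A_0},f_{B_0})+\sqrt{f_{A_T}f_{B_T}} .
\]
We sum with weights $\mu$, and use~\eqref{eq:mass} and the Cauchy--Schwarz inequality:
\[
U_T\le\tfrac12U_0+\tfrac12\Delta_{R+\rho}(A_0,B_0)+\sqrt{2M\lambda_T}.
\]
Since $\lambda$ is non-increasing, $T\,\E\lambda_T\le\E\int_0^T\lambda_t\,dt\le M$.
The first claim now follows from Jensen's inequality.

Matched nodes have equal $(R-\rho)$-types, so $\Delta_{R-\rho}(A,B)$ does not change during the round.
The second claim follows because $\Delta_r$ is monotone in $r$.
\end{proof}

An edge of $G$ or $H$ is a \emph{frontier edge} if exactly one of its ends is free.
At a ring, a \emph{rim pair} is a pair $(x,x')$ of adjacent nodes of $G$ with $x\in S$ and $x'\notin P$.

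\begin{lemma}\label{lem:front}
At any time, the number of frontier edges is at most twice the number of rim pairs that have occurred so far.
In $J$ rounds of duration $T$, the expected number of rim pairs is at most $\beta M+JT\,r_\beta(G)$.
\end{lemma}

\begin{proof}
Initially there are no frontier edges.
At a ring, only edges leaving $S$ or $\psi(S)$ change status.
The chart pairs these edges: $xx'$, with $x\in S$ and $x'\notin S$, corresponds to $\psi(x)\psi(x')$.
Let $j$ be the number of free nodes among $x'$ and $\psi(x')$.
Of the two edges, $2-j$ are frontier edges before the ring, and $j$ are afterwards.
If $x'\in P$, then $j\le1$ because $x'\notin S$, so the count does not increase.
Otherwise $(x,x')$ is a rim pair, and the count increases by at most $2$.

Suppose that a chart $\psi$ at $v$ rings while $x$ and $\psi(x)$ are free.
Then $(x,x')$ becomes a rim pair with probability $(\varphi_v(x)-\varphi_v(x'))_+$.
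This is at most $\varphi_v(x)$ if $(v,x,x')$ is rough, and at most $\beta\varphi_v(x)$ otherwise.
Summing as in~\eqref{eq:rate}, rim pairs occur at expected rate at most $\beta\lambda+r_\beta(G)$.
The expected integral of $\lambda$ over all rounds is the expected matched volume, which is at most $M$.
\end{proof}

A frontier edge is \emph{closed} when its free end is matched.
To bound the number of closings, we use the fact that a node with a high matching rate does not stay free for long.
The same principle is used in the analysis of random greedy algorithms~\cite{bfs}.

\begin{lemma}\label{lem:close}
Suppose that at each time of a round the expected number of frontier edges is at most $b$.
For every $K\ge1$, the expected number of edges closed in the round is at most $bK(1+\log T)+2Me^{-K}$.
\end{lemma}

\begin{proof}
A frontier edge with free end $x$ is closed at rate $D_t(x)$.
So the closings that occur while $D_t(x)\le K/t$ have expected number at most
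\[
b\int_0^T\min(1,K/t)\,dt\le bK(1+\log T).
\]
For the other closings, fix $x$ and put $\Lambda_t=\int_0^tD_u(x)\,du$.
If $D_t(x)>K/t$, then $\Lambda_t>K$ by monotonicity.
The process $\mathbf 1[x\text{ is free at time }t]\,e^{\Lambda_t}$ is a bounded martingale on $[0,T]$, with initial value at most $1$.
By optional stopping, the probability that $\Lambda$ reaches $K$ while $x$ is free is at most $e^{-K}$.
Matching $x$ closes at most $\deg(x)$ edges, and the degrees in the two graphs sum to $2M$.
\end{proof}

When the procedure ends, extend the matching arbitrarily to a bijection $V(G)\to V(H)$.
It maps the edges inside the pieces of $G$ onto the edges inside the pieces of $H$.
Every other edge has two free ends, or is a frontier edge, or has been closed.
Therefore, with all quantities taken at the end,
\begin{equation}\label{eq:loss}
\ed(G,H)\le\tfrac12U+\#\{\text{frontier edges}\}+\#\{\text{closed edges}\}.
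\end{equation}

\subsection*{Proof of Theorem~\ref{thm:main}}

Put $\delta=\varepsilon/13$ and
\[
J=\lceil\log_2(1/\delta)\rceil,\quad T=\delta^{-2},\quad K=\log(J/\delta),\quad
\beta=\frac{\delta}{JK(1+\log T)},\quad \eta=\frac{\beta}{JT}.
\]
In the first case of the theorem, take the partition of unity of Lemma~\ref{lem:exp}.
It has
\[
\rho=O\bigl(\varepsilon^{-1}\log^3(2/\varepsilon)\log(2N/\varepsilon)\bigr).
\]
In the second case, take that of Lemma~\ref{lem:minor}, which has $\rho=(2/\varepsilon)^{O(c)}$.
For suitable $C$ and $C_t$, we have $k\ge(2J+1)\rho$ and $r_\beta(G)\le\eta M$ in both cases.

Run $J$ rounds of duration $T$, where round $j$ has radius $R_j=k-(2j-1)\rho\ge2\rho$.
Write $\Delta=\Delta_k(G,H)$.
We have $R_1+\rho=k$ and $R_{j+1}+\rho=R_j-\rho$.
So, by the second claim of Lemma~\ref{lem:halve}, $\Delta_{R_j+\rho}(A,B)\le\Delta$ at the start of round $j$.
By the first claim, the free volume $U^{(j)}$ after round $j$ satisfies
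\[
\E U^{(j)}\le\tfrac12\E U^{(j-1)}+\tfrac12\Delta+\tfrac32\delta M .
\]
Since $U^{(0)}=2M$ and $2^{-J}\le\delta$, we obtain $\E U^{(J)}\le\Delta+5\delta M$.

By Lemma~\ref{lem:front}, the expected number of rim pairs is at most $2\beta M$.
So the expected number of frontier edges is at most $4\beta M\le4\delta M$ at every time.
By Lemma~\ref{lem:close}, the expected number of closed edges is at most
\[
J\bigl(4\beta MK(1+\log T)+2Me^{-K}\bigr)=6\delta M .
\]
Taking expectations in~\eqref{eq:loss} gives
\[
\ed(G,H)\le\tfrac12\Delta+\bigl(\tfrac52+4+6\bigr)\delta M\le\tfrac12\Delta+\varepsilon M .
\]
This proves the theorem. \qed

\subsection*{Proof of Theorem~\ref{thm:deep}}

Call the final feature of a node its \emph{color}.
Each layer refines the partition of the $2n$ nodes of $G$ and $H$ by their features.
Once a layer leaves the partition unchanged, so do all later layers.
Hence, after $2n$ layers, nodes of the same color have isomorphic colored $k$-hop neighborhoods.
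Since the readout is injective, each color occurs equally often in $G$ and $H$.

Put $\delta=\varepsilon/13$, $T=1/\delta$, $\beta=\delta/\log(1+T)$ and $\eta=\beta/T$.
Take the partition of unity of Lemma~\ref{lem:exp}.
For suitable $C$, we have $k\ge3\rho$.
Run one round of radius $R=2\rho$, with all types, automorphisms and charts required to preserve colors.
The derivations of~\eqref{eq:rate}, \eqref{eq:loss} and Lemma~\ref{lem:front} are unchanged.

Charts preserve colors, so the fraction $z_a$ of the nodes of color $a$ that are free is the same in both graphs at all times.
Let $\tau$ be a pair type whose second node has color $a$.
As $R+\rho\le k$, every node of color $a$ is the second node of the same number of pairs of type $\tau$.
Thus $f_A(\tau)=f_B(\tau)=z_a$.
By~\eqref{eq:rate}, each free node of color $a$ is matched at rate $z_a$, and so
\[
\frac{d}{dt}\E z_a=-\E z_a^2\le-(\E z_a)^2 .
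\]
It follows that, from any state of the process, the expected value of $z_a$ after a further time $u$ is at most $1/(1+u)$.
In particular, $\E U_T/2\le\delta M$.

By Lemma~\ref{lem:front}, the expected number of rim pairs is at most $2\beta M$, and the expected final number of frontier edges is at most $4\delta M$.
The pairing of edges in the proof of that lemma preserves the colors of their ends.
So the number of frontier edges with end colors $\{a,a'\}$ is at most twice the number of earlier rim pairs with these colors.
Each such edge is closed at rate at most $z_a+z_{a'}$.
We may therefore charge the amount $2\int_t^T(z_a+z_{a'})\,du$ to a rim pair with these colors that occurs at time $t$.
The expected total charge bounds the expected number of closings.

By the strong Markov property, each charge has conditional expectation at most $4\log(1+T)$.
So the expected number of closed edges is at most $8\beta M\log(1+T)=8\delta M$.
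By~\eqref{eq:loss}, $\ed(G,H)\le(1+4+8)\delta M=\varepsilon M$. \qed

\end{document}
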